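# No Statistical–Computational Gap in Fixed-Rank Supervised PCA with Gaussian Priors and Log-Concave Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised exponential family PCA explains features and labels by one low dimensional representation. Its convex reformulation is guaranteed to be exact only when the solution has an eigengap. We prove that Bayesian inference in this model needs no such condition. Suppose that the rank is fixed, the factors have Gaussian priors, and the labels are drawn from the model through a log-concave likelihood, such as multi-class logistic regression. For Gaussian features, we sample the posterior to inverse polynomial expected total variation error for every feature matrix, in time polynomial in the dimensions and in the magnitudes of the data and parameters. We obtain the same guarantee for well-specified Bernoulli, Poisson and similar features with known intercepts, when the numbers of samples and features are proportional and the signal is at most an arbitrary constant multiple of the spectral threshold. In both settings, Bayes-optimal classification therefore takes polynomial time, up to inverse polynomial excess risk. We also show that adversarial labels make sampling NP-hard at rank one, and that a running time polynomial in the rank would solve the short integer solution problem of lattice cryptography.

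## 1 Introduction

Exponential family PCA extends principal component analysis to binary, count and other non-Gaussian data [5]. Its supervised variants require the latent representation $Z$ to explain the labels as well as the features [22, 25]. These models are usually trained by alternating procedures that can stop at local optima, and Bayesian versions rely on Markov chains without mixing guarantees [15]. Guo [7] proposed a global method. She eliminated the model parameters by duality, expressed the problem in terms of $M=ZZ^\top$, and dropped the constraint $M^2=M$. The resulting convex program is exact if a matrix formed from its own solution has no tie between its $d$th and $(d+1)$th eigenvalues. That condition can only be checked afterwards. It leaves the underlying question open: can features and labels be combined optimally in polynomial time?

There are reasons to doubt it. Conditioning on labels turns a Gaussian prior on $Z$ into a non-Gaussian one. For many non-Gaussian priors, low rank estimation has a conjectured hard phase [12], and message passing is known to reach the Bayes error only outside that phase [16]. Posterior sampling is more demanding still. Montanari and Wu [17] sample rank one posteriors with product priors, for signals above a sufficiently large constant and with normalized Wasserstein error $o(1)$. Total variation guarantees are available for the Bingham distribution [6, 9, 20] and for complex matrix analogues [11]. These use a rotational invariance that labels destroy. Nor is a sampler for the unlabeled posterior enough, because conditioning an easily sampled distribution on noisy linear measurements can be cryptographically hard [8].

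In this paper, we show that the hard phase does not occur when the rank is fixed, the priors are Gaussian, and the labels follow a log-concave likelihood in the model. We give a polynomial time algorithm that samples the whole posterior in total variation. For Gaussian features it works for every feature matrix and every signal strength. For other exponential families with finite log normalizers, it works on model data in the proportional weak signal regime, whether the signal is below, at, or above the spectral threshold of [2]. To our knowledge, such a guarantee was not known even for rank one and binary logistic labels.

The proof adapts the relaxation of [7] from optimization to integration. We relax an equality constraint on $Z^\top Z$ to a semidefinite inequality, which produces log-concave functions. The top $d$ eigenvectors can always absorb the slack, so the relaxation increases the total mass by only a polynomial factor. In optimization, the labels may pull the solution into the region that was added. In integration they cannot do so on average, because their likelihood sums to one. The absorption step is a form of the eigenvalue principle [19] used in [7]. Placing a grid on a few non-log-concave coordinates is a known device [10, 23], as is rejection from an envelope [9]. The new ingredient is a semidefinite envelope that needs no spectral assumption and remains log-concave after the labels are included.

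Section 2 defines the model. Section 3 treats Gaussian features, and Section 4 treats other exponential families. Section 5 derives the prediction guarantee. Section 6 proves the two hardness results, and Section 7 concludes.

## 2 Preliminaries

We observe a $t\times n$ feature matrix $X$, with columns $\mathbf x_j$, and labels $Y$. The rank is $d<t$. We write $\|\cdot\|$ for the Euclidean or operator norm. The data are generated as follows.

1. A parameter $h$ is drawn from a known prior $\pi$ on a finite set $\mathcal H$. It specifies a positive definite $d\times d$ matrix $\Sigma_h$ and a label model.
2. The $t\times d$ matrix $Z$ has independent $N(0,I)$ rows $\mathbf z_i$. Independently, the $d\times n$ matrix $W$ has independent $N(0,\Sigma_h)$ columns. We call their densities $\gamma(Z)$ and $\gamma_h(W)$.
3. The features have density
$$
P(X|Z,W)=\exp\Big(\operatorname{tr}(ZWX^\top)-\sum_{i,j}A_j\big((ZW)_{ij}\big)\Big) \tag{1}
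$$
with respect to a product probability measure $P_0$. Here $A_j$ is the log normalization function of feature $j$.
4. Given $(Z,h)$, the labels have density $P(Y|Z,h)$ and are independent of $(W,X)$.

Each base measure has mean zero and variance one, so $A_j(\theta)=\theta^2/2+O(\theta^3)$. This standardization presumes known intercepts. *Gaussian features* means that $A_j(\theta)=\theta^2/2$. Compared with [7], the prior on $W$ replaces the ridge penalty, and the prior on $Z$ replaces the orthogonality constraint. We write $\xi=(h,Z,W)$.

We assume throughout that the labels are *log-concave*: for all $Y$ and $h$, the function $\log P(Y|Z,h)$ is finite and concave in $Z$. The input includes a number $L$ such that the observed $Y$ satisfies
$$
|\log P(Y|Z,h)|\le \exp\big(L(1+\|Z\|_F)\big)\quad\text{for all }Z,h .
$$
Multi-class logistic, probit, Poisson and linear regression all qualify, with $L$ polynomial in the size of the labels and coefficients. Any set of rows may be unlabeled. A label may also involve several rows, as a pairwise comparison does.

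Running times count operations on real numbers. We allow singular value decomposition, Gaussian and uniform sampling, and evaluation of the likelihoods as primitives. We use the following result of Lovász and Vempala [13], preceded by an approximate maximization of $\psi$ with the ellipsoid method.

**Fact 1** *Let $\mathcal C\subset\mathbb R^p$ be a convex body with a membership oracle, containing a known ball of radius $r$ and contained in a known ball of radius $r'$. Let $\psi$ be concave on $\mathcal C$, with $|\psi|\le e^{L'}$. In time polynomial in $p$, $\log(r'/r)$, $L'$ and $1/\delta$, one can sample the density proportional to $e^\psi\mathbf 1_{\mathcal C}$ within total variation $\delta$. In the same time, one can estimate $\int_{\mathcal C}e^\psi$ within a factor $1\pm\delta$ with probability $1-\delta$.*

## 3 Supervised PCA with Gaussian Features

Our first result places no assumption on the feature matrix. Only the labels must follow the model.

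**Theorem 1** *Suppose that the features are Gaussian, the labels are log-concave, and $\|\Sigma_h\|\le s$ for all $h$. For $\delta\in(0,1)$, put*
$$
N=t+n+s+\|X\|_F+|\mathcal H|+L+1/\delta .
$$
*There is a randomized algorithm with running time $N^{O(d^2)}$ whose output distribution $Q_{X,Y}$ satisfies, for every $X\in\mathbb R^{t\times n}$,*
$$
\mathbb E_{Y\sim P(\cdot|X)}\; d_{TV}\big(Q_{X,Y},\,P(\xi|X,Y)\big)\le\delta .
$$

The proof has three steps. We integrate out $W$, cover the unlabeled posterior by log-concave functions, and show that the cover survives the labels.

### 3.1 A Log-Concave Cover of the Unlabeled Posterior

Let $K=XX^\top$. For a positive semidefinite $d\times d$ matrix $S$, define
$$
B_h(S)=(\Sigma_h^{-1}+S)^{-1},\qquad
\varphi_h(S)=-\tfrac{td}{2}\log 2\pi-\tfrac12\operatorname{tr}S-\tfrac n2\log\det(I+\Sigma_hS).
$$

**Lemma 1** *With $S=Z^\top Z$, we have*
$$
\gamma(Z)\gamma_h(W)\exp\Big(\operatorname{tr}(ZWX^\top)-\tfrac12\|ZW\|_F^2\Big)=F_h(Z)\,q_h(W|Z,X), \tag{2}
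$$
*where $q_h$ is the density of independent columns $N\big(B_h(S)Z^\top\mathbf x_j,\,B_h(S)\big)$, and*
$$
\log F_h(Z)=\varphi_h(S)+\tfrac12\operatorname{tr}\big(B_h(S)Z^\top KZ\big). \tag{3}
$$
*Moreover, $0\preceq B_h\preceq\Sigma_h$. Both $B_h$ and $\varphi_h$ are Lipschitz, with constants polynomial in $n$, $d$ and $\|\Sigma_h\|$.*

*Proof:* Completing the square in each column of $W$ gives (2) and (3). The Lipschitz bounds follow from $B_h(S)-B_h(S')=B_h(S)(S'-S)B_h(S')$ and $\nabla\varphi_h=-(I+nB_h)/2$. ∎

Let $\lambda_1\ge\dots\ge\lambda_t$ be the eigenvalues of $K$. Let the columns of $U$ be orthonormal eigenvectors for the first $d$ of them, with ties broken arbitrarily. We use the orthogonal coordinates
$$
Z=UT+V,\qquad T=U^\top Z,\qquad U^\top V=0 .
$$
The next lemma is the main step.

**Lemma 2** *Let $F$ have the form (3), where $\varphi$ and $B$ are $N$-Lipschitz, $0\preceq B\preceq NI$ and $\|K\|\le N$. Assume $1\le R\le N$ and $N\ge\max\{2,d\}$. One can construct $m=N^{O(d^2)}$ functions $g_c=e^{\psi_c}\mathbf 1_{\mathcal C_c}$, with $\psi_c$ a concave quadratic and $\mathcal C_c$ a convex body, such that:*

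*(a) $F(Z)\le\sum_c g_c(Z)$ whenever $\|Z\|_F\le R$;*

*(b) for every $c$ and every $V$,*
$$
\int g_c(UT+V)\,dT\;\le\; e^2\int_{\|T\|_F\le3R}F(UT+V)\,dT .
$$
*Each $\mathcal C_c$ lies in $\{\|Z\|_F\le5R\}$ and contains a known ball of radius $N^{-O(1)}$ whose center has $V=0$.*

*Proof:* The matrices
$$
D_+=\operatorname{diag}(\lambda_1-\lambda_d,\dots,\lambda_d-\lambda_d),\qquad
D_-=(I-UU^\top)(\lambda_dI-K)(I-UU^\top)
$$
are positive semidefinite. They satisfy $Z^\top KZ=\lambda_dZ^\top Z+T^\top D_+T-V^\top D_-V$. Hence $\log F(Z)=\Psi(Z^\top Z,T,V)$, where
$$
\Psi(S,T,V)=\varphi(S)+\tfrac12\operatorname{tr}\Big(B(S)\big[\lambda_dS+T^\top D_+T-V^\top D_-V\big]\Big).
$$
For fixed $S$ and $T$, this is a concave quadratic in $V$.

We only evaluate $\Psi$ where $S\succeq0$, $\operatorname{tr}S\le11R^2$, $\|T\|_F\le3R$ and $\|V\|_F\le2R$. There it is $N^{O(1)}$-Lipschitz in $(S,T)$. Put $\varepsilon=N^{-c_0}$. We choose the absolute constant $c_0$ so large that $3d^2\varepsilon\le1$ and each of the two perturbations below changes $\Psi$ by at most $1$.

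Let $c$ range over all pairs $(T_c,M_c)$ of $d\times d$ matrices with entries in $\varepsilon\mathbb Z$ such that $\|T_c\|_F\le2R$, $M_c$ is symmetric, $M_c\succeq\varepsilon I$ and $\operatorname{tr}M_c\le2R^2$. There are $N^{O(d^2)}$ pairs. Set $S_c=T_c^\top T_c+M_c$, and define
$$
\mathcal C_c=\Big\{Z:\ \max_{a,b}|(T-T_c)_{ab}|\le\varepsilon,\ \ V^\top V\preceq M_c\Big\},\qquad
\psi_c(Z)=1+\Psi(S_c,T_c,V). \tag{4}
$$
The set $\mathcal C_c$ is convex, since $V^\top V\preceq M_c$ says that $\|VM_c^{-1/2}\|\le1$. It lies in the stated ball and contains the ball of radius $\varepsilon$ about $UT_c$.

To prove (a), let $\|Z\|_F\le R$. Round $T$ entrywise to obtain $T_c$. Round $V^\top V$ entrywise and add $2d\varepsilon I$ to obtain $M_c$. The eigenvalues of $M_c-V^\top V$ lie between $3d\varepsilon/2$ and $5d\varepsilon/2$, so the pair is admissible and $Z\in\mathcal C_c$. Replacing $(Z^\top Z,T)$ by $(S_c,T_c)$ is a perturbation of size $N^{O(1)}\varepsilon$. Thus $\log F(Z)\le\psi_c(Z)$.

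To prove (b), fix $V$ with $V^\top V\preceq M_c$, since otherwise the left side is zero. Put $J=(S_c-V^\top V)^{1/2}$. Then $T_c^\top T_c\preceq J^2$, so $T_c=EJ$ for some matrix $E$ with $\|E\|\le1$. The function
$$
E\mapsto\operatorname{tr}\big(B(S_c)JE^\top D_+EJ\big)=\big\|D_+^{1/2}EJB(S_c)^{1/2}\big\|_F^2
$$
is convex. Every matrix of norm at most one is a convex combination of orthogonal matrices. Hence some orthogonal $O$ gives this function a value at least as large as $E$ does. The matrix $T'=OJ$ then satisfies
$$
T'^\top T'+V^\top V=S_c,\qquad
\log F(UT'+V)=\Psi(S_c,T',V)\ge\Psi(S_c,T_c,V).
$$
Also $\|T'\|_F^2\le\operatorname{tr}S_c\le6R^2$, so the cube of half-width $\varepsilon$ about $T'$ lies in $\{\|T\|_F\le3R\}$. Moving within this cube is the second perturbation. On the cube we therefore have $\log F(UT+V)\ge\Psi(S_c,T_c,V)-1$. The left side of (b) is the integral of the constant $\exp(1+\Psi(S_c,T_c,V))$ over a cube of the same volume, and (b) follows. ∎

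### 3.2 Rejection Sampling with Labels

We next show that an envelope built without the labels remains efficient when they are included.

**Lemma 3** *Let $f(\xi,X)$ be the joint probability density of $(\xi,X)$, where $X$ may be deterministic, and let $0<\delta<1$. Suppose that $g\ge0$ satisfies*
$$
\iint g\le\Gamma,\qquad \Pr\big[f(\xi,X)>g(\xi,X)\big]\le\delta .
$$
*Given $(X,Y)$, perform at most $r=\lceil(2\Gamma/\delta)\log(1/\delta)\rceil$ independent rounds. In each round, propose $\xi$ within total variation $\delta/r$ of the density proportional to $g(\xi,X)P(Y|\xi)$, and accept it with probability $\min\{1,f/g\}$. Return the first accepted proposal, or an arbitrary point if there is none. The expected total variation distance between the output and $P(\xi|X,Y)$ is at most $6\delta$.*

*Proof:* Let $\bar f$, $\bar g$ and $\bar u$ be the integrals over $\xi$ of $f$, $g$ and $\min\{f,g\}$, each multiplied by $P(Y|\xi)$. Then $\bar f$ is the density of $(X,Y)$. Since $P(Y|\xi)$ integrates to one over $Y$,
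$$
\mathbb E[\bar g/\bar f]\le\iint g\le\Gamma,\qquad
\mathbb E[1-\bar u/\bar f]=\iint(f-g)_+\le\delta . \tag{5}
$$

Suppose first that the proposals are exact. A round accepts with probability $\bar u/\bar g$. An accepted point has density $\min\{f,g\}P(Y|\xi)/\bar u$, which is within total variation $1-\bar u/\bar f$ of the posterior. By (5), this error has mean at most $\delta$.

By Markov's inequality, $\bar u\ge\bar f/2$ and $\bar g\le\Gamma\bar f/\delta$ hold except with probability $3\delta$. When they hold, all rounds reject with probability at most $(1-\delta/2\Gamma)^r\le\delta$. Inexact proposals add a further $\delta$. ∎

Algorithm 1 applies this scheme to the cover from Lemma 2.

**Algorithm 1** Posterior Sampling from a Log-Concave Cover

> **Input:** $X$, $Y$, the model, and the accuracy.
>
> **Initial:** Compute $U$. For each $h$, construct the functions $g_{h,c}$ for $F_h$ by (4).
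>
> **repeat**
> 1. Estimate the weights $\pi(h)\int g_{h,c}(Z)P(Y|Z,h)\,dZ$, and draw $(h,c)$ in proportion to them.
> 2. Draw $Z$ from the log-concave density proportional to $g_{h,c}(Z)P(Y|Z,h)$.
> 3. Draw $W$ from $q_h(\cdot|Z,X)$.
> 4. With probability $\min\{1,f/g\}$, return $(h,Z,W)$.
>
> **until** $r$ rounds have been performed; then return an arbitrary point.

*Proof of Theorem 1:* Fix $X$. We first truncate $Z$. Since $0\preceq ZB_h(Z^\top Z)Z^\top\preceq I$, we have $F_h\le\gamma\, e^{\|X\|_F^2/2}$. Jensen's inequality and $\log\det(I+\Sigma_hS)\le\operatorname{tr}(\Sigma_hS)$ give $\int F_h\ge e^{-ntds/2}$. Under $\gamma$, the event $\|Z\|_F>R$ has probability at most $2^{td/2}e^{-R^2/4}$. Thus $\Pr[\|Z\|_F>R\mid X]\le\delta$ for
$$
R^2=2\|X\|_F^2+2ntds+2td+4\log(1/\delta).
$$

Apply Lemma 2 to each $F_h$, with $N$ replaced by a fixed power of $N$. With $\mathcal Z=\sum_h\pi(h)\int F_h$, set
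$$
f=\pi(h)F_h(Z)\,q_h(W|Z,X)/\mathcal Z,\qquad
g=\pi(h)\sum_cg_{h,c}(Z)\,q_h(W|Z,X)/\mathcal Z .
$$
Part (a) gives $\Pr[f>g]\le\delta$. Integrating part (b) over $V$ gives $\int g\le e^2m$. The unknown constant $\mathcal Z$ cancels in $f/g$.

Each of the $m|\mathcal H|$ components in Algorithm 1 meets the conditions of Fact 1 with $L'=N^{O(1)}$. Steps 1–3 can therefore produce the proposals of Lemma 3, to the required accuracy, in time $N^{O(d^2)}$. Apply that lemma with $\Gamma=e^2m$, and replace $\delta$ by $\delta/6$. ∎

The sampling of $(h,Z)$ uses $X$ only through $K$. It therefore also covers the kernelized model in which any positive semidefinite kernel matrix replaces $K$ in (3), with $\operatorname{tr}K$ in place of $\|X\|_F^2$.

## 4 Exponential Family Features

We now allow non-Gaussian features, possibly of mixed types. We work in the scaling where gaps are usually studied: $t$ is proportional to $n$, and $\Sigma_h$ has order $1/n$. The spectral threshold then corresponds to an eigenvalue of $n\Sigma_h$ equal to $\sqrt{n/t}$.

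**Theorem 2** *Fix $d$, constants $s,\alpha,\kappa\ge1$, and a finite list of standardized exponential families whose log normalizers are finite on $\mathbb R$. Suppose that each feature belongs to one of these families, the labels are log-concave, $1/\alpha\le t/n\le\alpha$, and $\|\Sigma_h\|\le s/n$ for all $h$. There is a randomized algorithm with running time polynomial in $n$, $|\mathcal H|$ and $L$ such that, for all sufficiently large $n$,*
$$
\mathbb E_{X,Y}\;d_{TV}\big(Q_{X,Y},\,P(\xi|X,Y)\big)\le n^{-\kappa},
$$
*where $(X,Y)$ is drawn from the model.*

No separation of the signal eigenvalues from each other or from the threshold is assumed.

The Gaussian approximation of such models is familiar at the level of mutual information per coordinate [12]. Here we need it up to a polynomial factor in the posterior mass. By (1) and (2), the joint density of $(\xi,X)$ is exactly
$$
f=\pi(h)F_h(Z)\,q_h(W|Z,X)\,e^{-\Delta},\qquad
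\Delta=\sum_{i,j}\big(A_j(\theta_{ij})-\tfrac12\theta_{ij}^2\big), \tag{6}
$$
where $\theta_{ij}=(ZW)_{ij}$. The correction $\Delta$ does not involve $X$. We show that it is harmless when the factors have no very large entries, and that the cover can be confined to such factors.

Write $\mathbf w_j=\sqrt n\,W_{:j}$, so that $\theta_{ij}=\mathbf z_i^\top\mathbf w_j/\sqrt n$. Constants in this section depend only on the quantities fixed in Theorem 2. An event holds *with high probability* if its failure probability is $O(n^{-p})$ for every $p$. We write $u\prec v$ if, for every $\epsilon>0$, we have $|u|\le n^\epsilon v$ with high probability, uniformly in the indices.

### 4.1 The Non-Gaussian Correction

Let $\rho=n^{1/25}$. Let $\mathcal T$ be the set of $(Z,W)$ for which all $\|\mathbf z_i\|$ and $\|\mathbf w_j\|$ are at most $\rho$.

**Lemma 4** *For each fixed $p$, the prior satisfies $\mathbb E[e^{p|\Delta|}\mathbf 1_{\mathcal T}\mid h]\le C_p$ for all large $n$.*

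*Proof:* On $\mathcal T$ we have $|\theta_{ij}|\le1$, and $A_j(\theta)-\theta^2/2=a_j\theta^3+O(\theta^4)$ with $a_j$ bounded. Hence
$$
|\Delta|\le n^{-3/2}\Big|\Big\langle\sum_i\mathbf z_i^{\otimes3},\sum_ja_j\mathbf w_j^{\otimes3}\Big\rangle\Big|
+Cn^{-2}\sum_i\|\mathbf z_i\|^4\sum_j\|\mathbf w_j\|^4 .
$$
Conditionally on $\mathcal T$, the vectors remain independent and symmetric, with bounded fourth moments. List as $\tau_1,\dots,\tau_{2d^3+2}$ the entries of the two tensors and the two sums of fourth powers, the latter centered at their conditional means. Then $|\Delta|\le C+Cn^{-3/2}\sum_l\tau_l^2$.

Each $\tau_l$ is a sum of $O(n)$ independent centered variables bounded by $C\rho^4$. Hoeffding's inequality gives $\mathbb E[\exp(\tau_l^2/(C'n\rho^8))\mid\mathcal T]\le2$. Since $n\rho^8=o(n^{3/2})$, Hölder's inequality completes the proof. ∎

### 4.2 Delocalization of the Leading Singular Vectors

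The proof of Lemma 2 moves mass along the columns of $U$, so these must be spread out. We adapt the standard resolvent argument [4] to our model, whose entries have unequal means and variances.

**Lemma 5** *Under the model, $\|X\|=O(\sqrt n)$ with high probability. Moreover,*
$$
\|U_{i:}\|\prec n^{-1/2},\qquad\|U^\top\mathbf x_j\|\prec1,\qquad\|Z^\top\mathbf x_j\|\prec\sqrt n .
$$

*Proof:* With high probability, all $\|\mathbf z_i\|$ and $\|\mathbf w_j\|$ are at most $\log n$, and $\|ZW\|_F=O(\sqrt n)$. Condition on such a $\xi$. The entries of $X$ are then independent and uniformly subexponential, with means $O(|\theta_{ij}|)$ and variances $1+O(|\theta_{ij}|)$. Also $\theta_{ij}\prec n^{-1/2}$.

We use two standard facts. First, for a vector $\mathbf v$ with independent centered entries whose moments of each order are uniformly bounded, and for deterministic $\mathbf u$ and $E$,
$$
\mathbf u^\top\mathbf v\prec\|\mathbf u\|,\qquad
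\mathbf v^\top E\mathbf v-\mathbb E[\mathbf v^\top E\mathbf v]\prec\|E\|_F ; \tag{7}
$$
see [4]. Second, a $t\times n$ matrix with independent centered entries of bounded variance and magnitude $O(\log^2n)$ has norm $O(\sqrt n)$ with high probability [3].

The bound on $Z^\top\mathbf x_j$ follows from (7) and the bound on the means. The mean of $X$ has Frobenius norm $O(\sqrt n)$. Truncating the entries at $\log^2n$ therefore gives $\|X\|\le C\sqrt n$. Since $\|X\|_F^2\ge3tn/4$ with high probability, the $d$th singular value satisfies $\sigma_d^2\ge(\|X\|_F^2-d\|X\|^2)/t\ge n/2$.

Fix $b\in(0,1)$. Define
$$
H=\frac1{\sqrt n}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad
G=(H-\zeta)^{-1},\qquad\Lambda=\max_a|G_{aa}|,
$$
for $\operatorname{Re}\zeta\in[1/2,C]$ and $\eta=\operatorname{Im}\zeta\in[n^{b-1},1]$. Let $m_1$ and $m_2$ be the traces of the two diagonal blocks of $G$, each divided by $n$.

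Let $G^{(a)}$ be the resolvent with index $a$ deleted. We have $G_{kk}-G^{(a)}_{kk}=G_{ka}^2/G_{aa}$ and $\sum_k|G_{ka}|^2=\operatorname{Im}G_{aa}/\eta$. These identities, with the second also applied to $G^{(a)}$, give
$$
\sum_{k\ne a}|G_{kk}-G^{(a)}_{kk}|\le\frac1\eta,\qquad
\sum_{k\neq a}|G^{(a)}_{kk}|\le Cn(1+\Lambda),\qquad
\|G^{(a)}\|_F^2\le\frac{Cn(1+\Lambda)}\eta . \tag{8}
$$

For an index $a$ in the first block, Schur's formula gives $1/G_{aa}=-\zeta-\mathbf v^\top G^{(a)}\mathbf v$. Here $\mathbf v$ is column $a$ of $H$ without its diagonal entry, and it is independent of $G^{(a)}$. We compare the quadratic form with $m_2$.

- Since $\|\mathbb E\mathbf v\|\prec n^{-1/2}$ and $\|G^{(a)}\|\le1/\eta$, the terms involving $\mathbb E\mathbf v$ are $\prec1/(n\eta)$, by (7).
- The fluctuation of the centered form is $\prec\|G^{(a)}\|_F/n$, again by (7).
- By (8), replacing the variances by one costs $\prec n^{-1/2}(1+\Lambda)$, and replacing $G^{(a)}$ by $G$ costs at most $1/(n\eta)$.

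The total error is $\prec(1+\Lambda)(n\eta)^{-1/2}$. The second block is treated in the same way. Thus, with high probability,
$$
|1/G_{aa}+\zeta+m_2|\le(1+\Lambda)n^{-b/4} \tag{9}
$$
in the first block, and the same bound holds with $m_1$ in the second. All terms are polynomially Lipschitz in $\zeta$, so a union bound over a grid makes these bounds simultaneous in $\zeta$.

Suppose that $\Lambda\le\log n$ at some $\zeta$. Multiplying (9) by $G_{aa}$ and summing over each block gives
$$
m_1(\zeta+m_2)=-t/n+o(1),\qquad m_2(\zeta+m_1)=-1+o(1).
$$
Subtracting shows that $m_1-m_2=O(1)$. The second equation then gives $m_2=O(1)$, and so $m_1=O(1)$. The two equations now bound $|\zeta+m_1|$ and $|\zeta+m_2|$ away from zero. By (9), $\Lambda\le C_1$ for a constant $C_1$.

Hence $\Lambda$ never lies in $(C_1,\log n]$. It is continuous in $\eta$ and at most $1$ at $\eta=1$, so $\Lambda\le C_1$ throughout.

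Finally, let $(\sigma,\mathbf u,\mathbf u')$ be one of the top $d$ singular triples of $X$. Then $\mathbf e=(\mathbf u,\mathbf u')/\sqrt2$ is a unit eigenvector of $H$. At $\zeta=\sigma/\sqrt n+\mathrm i n^{b-1}$, we obtain $e_a^2\le\eta\operatorname{Im}G_{aa}\le C_1n^{b-1}$. Since $b$ was arbitrary and $\mathbf u^\top\mathbf x_j=\sigma u'_j$, the remaining bounds follow. ∎

*Proof of Theorem 2:* Put $a=1/100$ and $R=2\sqrt{td}$. Call $X$ *good* if
$$
\|X\|_F\le n^2,\qquad\max_i\|U_{i:}\|\le n^{a-1/2},\qquad\max_j\|U^\top\mathbf x_j\|\le n^a .
$$
The algorithm returns an arbitrary point if $X$ is not good. Otherwise it applies Lemma 2, with $N$ a fixed power of $n$, and intersects each $\mathcal C_c$ with the convex constraint $V\in\mathcal V$, where
$$
\mathcal V=\Big\{V:\ \max_i\|V_{i:}\|\le n^{2a},\ \ \max_j\|V^\top\mathbf x_j\|\le n^{1/2+2a}\Big\}.
$$
The intersection still contains a ball of inverse polynomial radius about $UT_c$. We use the envelope
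$$
g=n\,\pi(h)\,\mathbf 1[X\text{ good}]\,\mathbf 1[V\in\mathcal V]\sum_cg_{h,c}(Z)\,q_h(W|Z,X).
$$

We first check domination. For good $X$ and $\|T\|_F\le3R$,
$$
\|(UT)_{i:}\|=O(n^a),\qquad\|(UT)^\top\mathbf x_j\|=O(n^{1/2+a}). \tag{10}
$$
With high probability, $X$ is good, $\|Z\|_F\le R$ and $(Z,W)\in\mathcal T$. By Lemma 5 and (10), also $V=Z-UT\in\mathcal V$. Lemma 4 and Markov's inequality give $|\Delta|\le\log n$ with high probability. On these events, (6) and Lemma 2(a) give $f\le g$.

We next bound the mass. Let $X$ be good, $V\in\mathcal V$ and $\|T\|_F\le3R$. By (10), $Z=UT+V$ has rows of norm at most $2n^{2a}$, and $\|Z^\top\mathbf x_j\|\le2n^{1/2+2a}$. Under $q_h$, each $\mathbf w_j$ therefore has mean of norm at most $2sn^{2a}$ and covariance at most $sI$. Since $\rho=n^{4a}$, we have $(Z,W)\in\mathcal T$ with $q_h$-probability at least $1/2$. Integrating Lemma 2(b) over $V\in\mathcal V$ gives
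$$
\int\mathbf 1[V\in\mathcal V]\sum_cg_{h,c}(Z)\,dZ\le2e^2m\int_{\mathcal T}F_h(Z)\,q_h(W|Z,X)\,dZ\,dW .
$$
Now integrate over $X$ against $P_0$. By (2) and the identity $\int e^{\operatorname{tr}(ZWX^\top)}P_0(dX)=e^{\sum_{ij}A_j(\theta_{ij})}$, the right side integrates to at most $2e^2m\,\mathbb E[e^\Delta\mathbf 1_{\mathcal T}\mid h]$. This is $O(m)$ by Lemma 4. Hence $\iint g\le n^2m$ for large $n$.

Run Algorithm 1 with the restricted components and with $f$ given by (6). Lemma 3 applies with $\Gamma=n^2m$ and $\delta=n^{-\kappa}/6$, and Fact 1 gives the running time. ∎

## 5 Prediction for Testing Data

A test point can be included as an unlabeled row of $X$. Posterior samples then give an almost optimal prediction, with no separate projection step.

**Corollary 1** *Consider a decision problem with $k$ actions and an efficiently computable loss $\ell(a,\xi)\in[0,1]$. Under the assumptions of Theorem 1, or those of Theorem 2 with $\delta=n^{-\kappa}$, there is a rule whose risk exceeds the Bayes risk by at most $3\delta$. For fixed $d$, it runs in time polynomial in $k$ and the parameters of that theorem.*

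*Proof:* Run the sampler independently $\lceil2\delta^{-2}\log(2k)\rceil$ times, and choose an action of least average loss. By Hoeffding's inequality, the largest deviation of these averages from their means under $Q_{X,Y}$ has expectation at most $\delta/2$. Each such mean is within $d_{TV}(Q_{X,Y},P(\xi|X,Y))$ of the posterior expected loss. The excess risk is therefore at most $2(\delta/2+\delta)$. ∎

For classification, take $\ell(a,\xi)=1-P(y^*=a|\mathbf z^*,h)$, where $\mathbf z^*$ is the latent row of the test point.

The logistic coefficients $(\Omega,\mathbf b)$ need not be known when the number of classes is fixed. Give them a Gaussian prior, corresponding to the ridge penalty in [7]. Truncate that prior and round it to a grid of inverse polynomial spacing. Since the softmax is Lipschitz, the joint law of the features and all labels changes by at most $\delta$ in total variation, and so does every classification risk. The grid is a set $\mathcal H$ of polynomial size.

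## 6 Hardness Results

This section shows that two of our assumptions cannot simply be removed. The first is that the labels follow the model.

**Proposition 1** *Take $d=1$, $\Sigma=1$, Gaussian features, and binary logistic labels with known slope $\omega$. Suppose that an algorithm samples the posterior within total variation $1/4$ for all $(X,Y)$, in time polynomial in $t$, $n$, $\|X\|_F$ and $\omega$. Then the independent set problem has a randomized polynomial time algorithm.*

*Proof:* Let $G$ be the adjacency matrix of a graph on $t$ vertices, and let $2\le k\le t$. Put $E=\mathbf 1\mathbf 1^\top-(k-\frac12)(I+G)$, so that $\|E\|\le2t^2$. The Motzkin–Straus theorem [18] states that the minimum of $\mathbf u^\top(I+G)\mathbf u$ over the simplex is the reciprocal of the independence number. Thus, if there is no independent set of size $k$, then $\mathbf u^\top E\mathbf u\le0$ for all $\mathbf u\ge0$. If there is one, its unit-norm indicator $\mathbf u$ has $\mathbf u^\top E\mathbf u=1/2$.

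Set $\nu=t^{20}$, $n=t$, $X=(2\nu(E+2t^2I))^{1/2}$ and $\omega=2\nu t^2$, and make every label positive. The posterior density of $\mathbf z$ is proportional to $\gamma e^\Phi$, where
$$
\Phi(\mathbf z)=\nu\,\frac{\mathbf z^\top E\mathbf z+2t^2\|\mathbf z\|^2}{1+\|\mathbf z\|^2}-\frac t2\log(1+\|\mathbf z\|^2)-\sum_i\log(1+e^{-\omega z_i}).
$$
Let $\mathbf z_+$ and $\mathbf z_-$ be the positive and negative parts of $\mathbf z$. If $\mathbf z_+^\top E\mathbf z_+\le0$, then $\mathbf z^\top E\mathbf z\le4t^2\|\mathbf z_-\|\|\mathbf z\|$. It follows that $\Phi\le2\nu t^2+2\nu t^2\|\mathbf z_-\|-\omega\|\mathbf z_-\|\le2\nu t^2$. These points have total unnormalized mass at most $e^{2\nu t^2}$.

If the independent set exists, then $\log\gamma+\Phi\ge2\nu t^2+\nu/2-o(\nu)$ on the unit cube $t^5\mathbf u+[0,1]^t$. A posterior sample then has $\mathbf z_+^\top E\mathbf z_+>0$ with probability $1-o(1)$. This is impossible when no such set exists, so one sample decides the instance. ∎

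The second assumption is that the rank is fixed. The reduction uses the familiar idea that resampling a preimage finds collisions. Lattice reductions for related Gaussian problems appear in [24].

**Proposition 2** *Suppose that Theorem 1 held with running time $N^{O(1)}$, uniformly in $d$, even if only for linear regression labels and for $X$ drawn from the model. Let $d=\ell^2$, and let the modulus $p$ be polynomial in $\ell$. Then a polynomial time algorithm, given a uniformly random $H\in\mathbb Z_p^{\ell\times d}$, finds with probability at least $1/2$, for large $\ell$, a nonzero $\mathbf x\in\{0,1\}^d$ with $\|H\mathbf x\bmod p\|_\infty\le d$.*

Residues are taken in $(-p/2,p/2]$. The conclusion solves the short integer solution problem in normal form. When $p$ is a prime exceeding a sufficiently large power of $\ell$, this would approximate worst-case lattice problems within polynomial factors [1, 14].

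*Proof:* Put $\sigma=p\ell^4$, $\tau=1/(3d\sigma)$ and $\Sigma=\operatorname{diag}(1,\dots,d)$. Label only the first $\ell$ rows, by $y_i\sim N(\mathbf z_i^\top\mathbf 1,\tau^2)$. Let $t$ be a sufficiently large power of $\ell$, and let $n$ be a sufficiently large power of $t$.

For $i\le\ell$, draw $Z_{ia}$ from the standard Gaussian conditioned on $\lfloor\sigma Z_{ia}\rceil\equiv H_{ia}\pmod p$, where $\lfloor\cdot\rceil$ denotes rounding. Draw everything else from the model. A rounded $N(0,\sigma^2)$ variable is within total variation $O(p/\sigma)$ of uniform modulo $p$, so the resulting law is within $o(1)$ of the model. Run the sampler with $\delta=1/10$ to obtain $Z'$. At a cost of $1/10+o(1)$ in probability, we may treat $Z$ and $Z'$ as independent posterior samples given $(X,Y)$. The estimates below hold with probability $1-o(1)$.

Both $I+Z\Sigma Z^\top$ and $I+Z'\Sigma Z'^\top$ are within $\operatorname{poly}(t)/\sqrt n$ of $XX^\top/n$. For matrices $E,E'$ of equal size, the Powers–Størmer inequality [21] implies
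$$
\min_{O\text{ orthogonal}}\|E'-EO\|_F^2\le\|EE^\top-E'E'^\top\|_*,
$$
where $\|\cdot\|_*$ is the trace norm. Hence $\|Z'\Sigma^{1/2}-Z\Sigma^{1/2}O\|_F\le1/t$ for some orthogonal $O$.

Both $Z^\top Z/t$ and $Z'^\top Z'/t$ are within $\operatorname{poly}(d)/\sqrt t$ of $I$. Comparing Gram matrices gives $\|O\Sigma-\Sigma O\|_F\le\operatorname{poly}(d)/\sqrt t$. The diagonal entries of $\Sigma$ are distinct integers, so $O$ is within $\operatorname{poly}(d)/\sqrt t$ of $\operatorname{diag}(\mathbf e)$ for a sign vector $\mathbf e$. Consequently $e_a$ is the sign of $Z_{:a}^\top Z'_{:a}$, and $|Z'_{ia}-e_aZ_{ia}|\le\tau$ for $i\le\ell$.

Output $\mathbf x=(\mathbf 1-\mathbf e)/2$. Both $\mathbf z_i^\top\mathbf 1$ and $\mathbf z_i'^\top\mathbf 1$ are within $\ell\tau$ of $y_i$. Thus $2|\mathbf z_i^\top\mathbf x|\le(2\ell+d)\tau\le1/\sigma$, and so $|\sum_a\lfloor\sigma Z_{ia}\rceil x_a|\le(1+d)/2\le d$.

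It remains to show that $\mathbf x\ne0$. The posterior given $X$ alone is invariant under sign changes of columns. It therefore gives mass at most $2^{-d}$ to the matrices whose columns all correlate positively with those of $Z$. Conditioning on $Y$ multiplies this mass by at most $\tau^{-\ell}/P(Y|X)$. Averaging over $Y\in[-d,d]^\ell$, an event of probability $1-o(1)$, gives $\Pr[\mathbf x=0]\le2^{-d}(2d/\tau)^\ell+o(1)=o(1)$. ∎

## 7 Conclusions

We have shown that Bayesian supervised PCA is tractable at fixed rank when the priors are Gaussian and the labels are well specified and log-concave. For Gaussian features this holds for every feature matrix. For non-Gaussian features with finite log normalizers and known intercepts, it holds on model data in the proportional weak signal regime. A semidefinite relaxation can be inexact at its optimum and still add only a polynomial factor of mass, which is all that inference requires.

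These results concern the posterior. They do not give an algorithm for maximizing the objective of [7], and the exponent $O(d^2)$ makes the method impractical as stated. It remains open whether the running time can be reduced to a function of $d$ times a fixed polynomial, and whether Theorem 2 extends to stronger signals or to the sample-based model of [7].
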